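# Approximately Compressible Networks Are Near Losslessly Compressible Ones, at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network near a losslessly compressible parameter can be compressed with small error. We prove a converse that is uniform in the size of the network. Fix a depth and a bound on the spectral norm of the weights and the size of the biases. If two networks have small mean squared error per node on Gaussian inputs, then small perturbations of their parameters make them implement exactly the same function. The accuracy required does not depend on the widths or the input dimension, and we make no genericity assumption. The result covers deep GELU networks with skip connections, deep error-function networks, and single-hidden-layer hyperbolic tangent networks. In these settings, any sufficiently accurate compression can be matched by a small perturbation followed by lossless compression. The proof passes to an infinite local limit network and shows that its units are linearly independent, by studying their growth in the complex plane.

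## 1 Introduction

Farrugia-Roberts (2023) proposed studying approximate compressibility through *lossless* compressibility. In that framework, the *rank* of a parameter is the least number of hidden units that implement its function exactly. The *proximate rank* is the least rank found nearby. Low proximate rank implies approximate compressibility. That paper asks how far the two notions coincide, and what happens in deeper architectures.

For a fixed architecture with bounded weights, compactness gives a converse. But the accuracy it demands could deteriorate arbitrarily fast with the width. A wide network might be compressible through collective cancellations that have nothing to do with any unit being redundant.

We show that this does not happen under a spectral norm bound, which is the scale of standard initialisation. Our contributions are as follows.

1. In Section 4, we state the main theorem: networks that are close as functions are close to exactly equivalent networks, *uniformly in width and dimension*. It follows that proximate rank is at most approximate rank. It also follows that an accurate student must copy almost every unit of a non-redundant teacher.
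2. In Section 5, we prove that hidden units with separated pre-activations are robustly linearly independent, across all layers, with constants that do not depend on their number.
3. In Section 6, we round the remaining approximate redundancies to exact ones, which proves the theorem.

We measure error per node. The theorem is therefore informative when the input and output dimensions are comparable to the width, as for a block of layers inside a larger model. Our constants are not explicit. We discuss these limitations in Section 7.

## 2 Related work

**Functional equivalence.** Sussmann (1992) determined the redundancies of single-hidden-layer hyperbolic tangent networks. Fefferman (1994) introduced complex analytic continuation to identify generic deep networks, and Vlačić and Bölcskei (2021) removed the genericity assumption. We also use continuation, but we rely on growth rather than poles. Konda (2026) studies the identifiability of transformer decoders. These works concern exact equality of functions.

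**Inverse stability.** Without a bound on the weights, close functions need not have close parameters (Petersen et al., 2021). Berner et al. (2019) recover stability for a class of shallow ReLU networks. Closest to our result, Grohs and Trödler (2026) prove that the realisation map of a deep hyperbolic tangent network has full rank at every regular parameter. They derive stability on compact sets of such parameters in a fixed architecture. In a fixed architecture, Łojasiewicz's inequality also gives Hölder stability at compressible parameters. We know of no earlier result for deep networks that is uniform in width.

**Redundant and shared units.** Trained networks contain many nearly removable or nearly mergeable units (Casper et al., 2021). Independently trained networks often share units (Li et al., 2016). Our corollaries give conditions under which such behaviour is forced.

**Techniques.** Our truncation estimate in Appendix A is a standard device of Gaussian analysis. Appendix B adapts classical arguments of Borel and Ostrowski, together with rescaling in the style of Wiman–Valiron theory and Zalcman's lemma. The choice of scales in Section 6 is modelled on regularity lemmas.

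## 3 Preliminaries

**Architecture.** The nodes lie in layers $0,\dots,L+1$. Layer $0$ holds the inputs, layer $L+1$ holds the outputs, and the others hold the hidden units. Each pair of layers is either fully connected, from lower to higher, or not connected.

A parameter is a pair $w=(W,c)$. The square matrix $W$ is indexed by the nodes, and $W_{ji}$ is the weight from $i$ to $j$. The input $x$ is standard Gaussian. Put $y_i=x_i$ at inputs, $y_i=\sigma(z_i)$ at hidden units, and $y_i=0$ at outputs, where
$$z=c+W(y-\mathbb Ey)$$
and $c$ vanishes at inputs. The function $f_w$ consists of the output coordinates of $z$. We thus record each bias as a mean pre-activation. This is only a change of coordinates, with conventional bias $c-W\mathbb Ey$.

**Activations.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\Phi_0=\Phi-\frac12$. We work in any one of three settings.

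- **(G)** $\sigma(z)=z\Phi(z)$ (GELU), with all pairs of layers connected. Plain networks and unrolled residual networks are particular parameters of this architecture.
- **(E)** $\sigma=\Phi_0$ (the error function, up to scaling), with any architecture.
- **(T)** $\sigma=\tanh$, with $L=1$.

GELU is the even function $z\Phi_0(z)$ plus $z/2$. So a GELU network has the same pre-activations as the network with activation $z\Phi_0(z)$ and weights $\hat W$, where
$$\hat W=(I-W/2)^{-1}W,\qquad W=(I+\hat W/2)^{-1}\hat W.\tag{1}$$
By nilpotency, both maps are polynomials of degree at most $L+1$. In proofs we use this even activation in setting (G). Thus $\sigma$ is always odd or even.

**Norms.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. For a function $g$ of $x$, put $\|g\|_2^2=\mathbb E|g|^2$ and $\operatorname{Var}g=(\operatorname{sd}g)^2=\|g-\mathbb Eg\|_2^2$. For networks with at most $N$ nodes, put
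$$\|f\|_N^2=\frac{\mathbb E|f|^2}{N},\qquad \|w\|_N^2=\frac{\|W\|_F^2+|c|^2}{N}.$$
A parameter is *$B$-bounded* if $\|W\|\le B$ and $|c|\le B\sqrt N$. Outside Appendix B, $C$ denotes constants depending only on $L$ and $B$.

For a $B$-bounded parameter, $y$ and $z$ are $C$-Lipschitz in $x$. The Gaussian Poincaré inequality $\operatorname{Var}g\le\mathbb E|\nabla g|^2$ therefore gives
$$\operatorname{Var}(a\cdot y),\ \operatorname{Var}(a\cdot z)\le C|a|^2.\tag{2}$$

**Lemma 3.1.** *If $w$ and $u$ have the same architecture and weight matrices of spectral norm at most $K$, where $K\ge1$, then $\|f_w-f_u\|_N\le(CK)^{2L+2}\|w-u\|_N$.*

*Proof.* Write $u=(U,c^u)$ and $\tilde y=y-\mathbb Ey$. Then
$$z-z^u=(c-c^u)+(W-U)\tilde y+U(\tilde y-\tilde y^u).$$
By the Poincaré inequality, the middle term has $L^2$ norm at most $(CK)^L\|W-U\|_F$. In each layer, the last term has norm at most $CK$ times that of $z-z^u$ on the earlier layers. Induct on the layers. ∎

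**Ranks.** Let $\operatorname{rank}(w)$ be the least number of hidden units in a network with at most $L$ hidden layers that implements $f_w$. Put
$$\operatorname{prank}_\varepsilon(w)=\min\{\operatorname{rank}(u):\|u-w\|_N\le\varepsilon\}.$$
Farrugia-Roberts (2023) uses the uniform norm here. We need a norm adapted to width, since typical weights have size $N^{-1/2}$.

The *approximate rank* $\operatorname{arank}_\delta(w)$ is the least number of hidden units of a $B$-bounded network $w'$, with at most $L$ hidden layers and $N$ nodes, such that $\|f_w-f_{w'}\|_N\le\delta$.

## 4 Approximate rank and proximate rank

**Theorem 4.1.** *For every $L$, $B$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds for every $N$. Let $w,w'$ be $B$-bounded parameters of two architectures with the same inputs and outputs, each with at most $L$ hidden layers and $N$ nodes. If*
$$\|f_w-f_{w'}\|_N\le\delta,$$
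*then there are parameters $u,u'$ of the respective architectures with*
$$\|u-w\|_N\le\varepsilon,\qquad\|u'-w'\|_N\le\varepsilon,\qquad f_u=f_{u'}\ \text{ everywhere}.$$
*Moreover, $\|f_u-f_w\|_N\le\varepsilon$.*

*Proof sketch (full proof in Section 6).* Place the networks side by side, and group units whose pre-activations nearly agree up to sign. At a suitable scale, almost all groups are far apart relative to their diameters. By Section 5, any approximate linear relation between such groups has small coefficients. Hence the weights nearly satisfy the linear equations that would make the groups exactly mergeable. We correct them so that these equations hold. ◊

Since $\operatorname{rank}(u)$ is at most the number of hidden units of $u'$, we obtain the converse promised above.

**Corollary 4.2.** *With this $\delta$, every $B$-bounded $w$ satisfies $\operatorname{prank}_\varepsilon(w)\le\operatorname{arank}_\delta(w)$.*

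The proof also shows that quantitative versions of Sussmann's irreducibility conditions prevent approximate compression at every depth.

**Corollary 4.3.** *In Theorem 4.1, suppose that for some $\omega>0$:*

1. *every hidden unit of $w$ has an outgoing weight vector of norm at least $\omega$;*
2. *every hidden unit $j$ of $w$ has $\operatorname{sd}z_j\ge\omega$;*
3. *distinct hidden units $j,k$ of $w$ have $\|z_j\pm z_k\|_2\ge\omega$ for both signs.*

*If $\delta$ is small enough in terms of $L,B,\varepsilon,\omega$, then all but $\varepsilon N$ hidden units $j$ of $w$ can be assigned distinct hidden units $k$ of $w'$ with $\min_\pm\|z_j\pm z_k\|_2\le\varepsilon$.*

**Remark 4.4 (Other data).** Suppose the input is $X+sx$, where $X$ is independent of $x$, $\mathbb E|X|^2\le B^2N$, and $1/B\le s\le B$. Suppose also that the conventional biases have norm at most $B\sqrt N$. By Markov's inequality, some value $x_0$ of $X$ has $|x_0|^2\le3B^2N$ and conditional mean squared error at most $3\delta^2N$. Apply the theorem to the networks as functions of $x$, with $X=x_0$. The conclusions about weight matrices and rank thus hold for arbitrary data with added Gaussian noise.

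**Remark 4.5 (No uniform Hölder bound).** Take one input, one output, and hidden pre-activations $x/\sqrt{k+1}+1+i/k$ for $0\le i\le k$. Give them outgoing weights $(-1)^i2^{-k}\binom ki$, and give the output mean zero. The output is a centred $k$th finite difference. Since $|\sigma^{(k)}|\le Ck!$, it is $O(2^{-k})$.

Compare this with the zero network without hidden units. To make the output exactly affine, we must make the middle unit constant, unused, or equal up to sign to another unit (Theorem 5.1). This takes a perturbation of size at least $k^{-3/2}/C$. Hence necessarily $\delta\le\exp(-\varepsilon^{-2/3}/C)$ for small $\varepsilon$.

## 5 Robust independence of hidden units

Throughout this section, networks have at most $L$ hidden layers and $\|W\|\le B$. Let $\Omega=\mathbb C$ in settings (G) and (E). Let $\Omega=\{|\operatorname{Im}t|<1/B\}$ in setting (T).

**Local limits.** Restricting ever wider networks to a line leads to the following objects. A *tower* is a countable family of non-constant holomorphic functions $Z_i=c_i+\zeta_i$ on $\Omega$, divided into finitely many layers (one in setting (T)), such that
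$$\zeta_k(t)=\lambda_kt+\sum_iM_{ki}\nu_i(t),\qquad \nu_i=\sigma(Z_i)-\sigma(c_i)-\sigma'(c_i)\zeta_i.\tag{3}$$
The sum runs over earlier layers. All coefficients are real, $(\lambda_k)\in\ell^2$, and the columns of $M$ are bounded in $\ell^2$. Since $\nu_i=O(|\zeta_i|^2)$, induction shows that $\sum|\zeta_i|^2$ and $\sum|\nu_i|$ are locally bounded.

A *readout* is a function $V=\lambda t+\sum_im_i\nu_i$, where $\lambda$ and the $m_i$ form a bounded family in a real Hilbert space. Two units are in the same *class* if $Z_i=\pm Z_k$. Classes are finite, and within a class the functions $\nu_i$ agree up to sign. We say that $V$ *uses* a class if collecting these terms leaves a nonzero coefficient.

**Theorem 5.1.** *A readout that uses some class is not identically zero.*

*Proof sketch (full proof in Appendix B).* In settings (G) and (E), we construct small discs, far out in the complex plane, on which finitely many units dominate the infinite remainder. A differential equation prevents these units from cancelling each other. ◊

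To reach this limit, we need three estimates that do not depend on the dimension. They are proved in Appendix A.

**Lemma 5.2.**

1. *For real $x$ and a real unit vector $v$, the map $t\mapsto z(x+tv)-z(x)$ is holomorphic on $\Omega$. Its norm is bounded on each compact set, uniformly over networks, $x$ and $v$.*
2. *For a sequence of networks, let $g_n=a_n\cdot y$ with $|a_n|\le1$ and $\operatorname{sd}g_n\to0$. There are sets $S_n$, of probability tending to $1$, such that $g_n(x+tv)-g_n(x)\to0$ uniformly over $x\in S_n$, unit vectors $v$, and $t$ in any compact subset of $\Omega$.*
3. *For each $\tau>0$ there is $\kappa>0$ with the following property. Suppose $\operatorname{sd}z_j\ge\tau$, and $\|z_k\pm z_j\|_2\ge\tau$ for both signs and all $k$ in a set $K$. Then, with probability at least $1/2$, we have $|\nabla z_j|\ge\kappa$ and every $k\in K$ satisfies*
$$|\nabla z_k\cdot\nabla z_j|\le\tfrac12|\nabla z_j|^2\quad\text{or}\quad\big||z_k|-|z_j|\big|\ge\kappa.$$

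Order the hidden units compatibly with the layers, and put
$$d_j=\min\Big(\operatorname{sd}z_j,\ \min_{i<j,\ \pm}\|z_j\pm z_i\|_2\Big).$$
Call a hidden unit $j$ *$\tau$-distinct* if $d_j\ge\tau$ and $|c_j|\le1/\tau$.

**Proposition 5.3.** *For all $\tau,\varepsilon>0$ there is $\delta=\delta(L,B,\tau,\varepsilon)>0$ with the following property. Let $1\le\ell\le L$. Let $a$ be supported on inputs and $\tau$-distinct units in layers at most $\ell$, with $|a|\le1$. If $\operatorname{sd}(a\cdot y)\le\delta$, then $|a_j|\le\varepsilon$ for every $j$ in layer $\ell$.*

*Proof.* Suppose not. There is then a sequence of networks, with $\ell$ fixed, in which $g=a\cdot y$ has $\operatorname{sd}g\to0$ and $|a_j|>\varepsilon$ for some $j$ in layer $\ell$. We suppress the sequence index.

*(Choosing a line.)* Let $K$ consist of all hidden units below layer $\ell$ and all $\tau$-distinct units of layer $\ell$ other than $j$. Lemma 5.2(3) applies to $j$ and $K$. By (2), we have $|z_j|\le1/\tau+C$ with probability at least $3/4$. So we can eventually choose $x$ at which this bound and parts (2) and (3) of the lemma all hold. Put $v=\nabla z_j(x)/|\nabla z_j(x)|$.

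Let $\zeta=z(x+tv)-z(x)$. Define $\nu_i$ at hidden units as in (3), with $z_i(x)$ in place of $c_i$. Let $\Lambda$ be diagonal, with entries $\sigma'(z_i(x))$ at hidden units and zero elsewhere. The increment of $y$ is $tv+\Lambda\zeta+\nu$. Therefore
$$\zeta=M(tv+\nu),\qquad g(x+tv)-g(x)=\beta\cdot(tv+\nu),\tag{4}$$
where $M=(I-W\Lambda)^{-1}W$ and $\beta=(I+\Lambda M)^{\mathsf T}a$. We have $\|M\|,|\beta|\le C$. Also $\beta_i=a_i$ in layers $\ell$ and above. So only the units in $K\cup\{j\}$ matter, and we keep only these.

*(Taking the limit.)* By Lemma 5.2(1) and the mean value inequality, $\sum_i\sup_Q|\zeta_i|^2\le C_Q$ for each compact $Q\subset\Omega$. Fix a closed disc $Q_0\subset\Omega$. List each layer in decreasing order of $\sup_{Q_0}|\zeta_i|$, except that $j$ comes first in its layer. Pad each list with zero units.

Units beyond position $I$ have $\sup_{Q_0}|\zeta_i|=O(I^{-1/2})$. By Vitali's theorem they tend to zero on every $Q$ as $I\to\infty$, uniformly along the sequence. Since $|\nu_i|\le C_Q|\zeta_i|^2$ on $Q$, the tails of $\sum_i|\nu_i|^2$ also tend to zero uniformly.

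Pass to a diagonal subsequence. We may assume that each $\zeta_i$ converges locally uniformly, that each coefficient in (4) converges, and that each $z_i(x)$ converges in $[-\infty,\infty]$. By Cauchy–Schwarz and the tail bound, both identities in (4) pass to the limit.

Discard the units whose limiting $\zeta_i$ is zero or whose $z_i(x)$ tends to $\pm\infty$. Their $\nu_i$ tend to zero, in the second case because $\sigma''$ decays horizontally. What remains is a tower, with a readout $\lambda t+\sum\beta_i\nu_i$ that vanishes identically.

Unit $j$ remains, because $z_j(x)$ is bounded and $\zeta_j'(0)\ge\kappa$. It is alone in its class, because every other remaining unit has $|Z_k'(0)|\le\frac12|Z_j'(0)|$ or $|Z_k(0)|\ne|Z_j(0)|$. Its coefficient is $\lim a_j\ne0$. This contradicts Theorem 5.1. ∎

**Proposition 5.4.** *For all $\tau,\eta,K>0$ there is $\delta>0$, depending only on these and $L,B$, with the following property. In a network with at most $2N$ nodes, let $R$ be a matrix whose nonzero columns correspond to inputs and $\tau$-distinct units. If $\|R\|\le K$ and $\operatorname{Var}(Ry)\le\delta^2N$, then $\|R\|_F^2\le\eta N$.*

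*Proof.* Consider a sequence with $\operatorname{Var}(Ry)=o(N)$. We show that $\|R\|_F^2=o(N)$, by induction on the highest layer $\ell$ on which $R$ is supported. For $\ell=0$ the two quantities are equal.

For $\ell\ge1$ and $j$ in layer $\ell$, let $a^j$ be column $j$ of $R^{\mathsf T}R$. Then $|a^j|\le K^2$ and
$$\sum_j\operatorname{Var}(a^j\cdot y)\le K^2\operatorname{Var}(Ry)=o(N).$$
By Proposition 5.3, for each fixed $\varepsilon>0$, all but $o(N)$ of these $j$ satisfy $a^j_j\le\varepsilon$. But $a_j^j$ is the squared norm of column $j$ of $R$. So the columns in layer $\ell$ have total squared norm $o(N)$. By (2), setting them to zero preserves $\operatorname{Var}(Ry)=o(N)$. Now apply the induction hypothesis. ∎

## 6 From approximate to exact redundancy

Place $w$ and $w'$ side by side, sharing only their inputs. In this section, $W,c,y,z$ refer to this joint network. It has at most $2N$ nodes, with $\|W\|\le2B$ and $|c|\le2B\sqrt N$.

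A *grouping* declares some hidden units *dead*, partitions the others into *groups*, and gives each grouped unit a sign $s_j$. Each input also forms a group, as does each pair of corresponding outputs, with signs $+1$.

For an input or hidden group $D$, define a vector $e_D$ supported on $D$. Its entries are $s_i$ if $\sigma$ is odd, and $1$ if $\sigma$ is even. Let $\bar W$ have zero rows at dead units. For other $j$, let its row $j$ be $s_j$ times the mean of the rows $s_kW_k$ over the group of $j$. This applies an orthogonal projection to $W$, so $\bar W$ and $\Delta=W-\bar W$ have norm at most $2B$.

**Lemma 6.1.** *For each $\eta\in(0,1)$ there is $\delta=\delta(L,B,\eta)>0$ such that, if $\|f_w-f_{w'}\|_N\le\delta$, some grouping has the following properties.*

1. *Dead units have $\operatorname{sd}z_j\le\sqrt\eta$. Hidden units in the same group have $\|s_jz_j-s_kz_k\|_2\le\sqrt\eta$.*
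2. *Summing over input and hidden groups, $\sum_D|\Delta e_D|^2/|D|\le C\eta N$.*

*Proof.* We first bound how many units can crowd together. Suppose $p$ units are within $\frac12\operatorname{sd}z_j$ of $\pm z_j$ in $L^2$. Their signed sum has standard deviation at least $\frac p2\operatorname{sd}z_j$, and at most $C\sqrt p$ by (2). Hence
$$p\le C/\operatorname{Var}z_j.\tag{5}$$

*(Choosing a scale.)* Let $\rho(\tau)\le\tau/2$ be a sufficiently small positive function of $\tau$, depending on $L,B,\eta$. Put $\tau_1=\sqrt\eta$ and $\tau_{q+1}=\rho(\tau_q)^4$. Let $\delta$ be the least of the $\rho(\tau_q)$ with $q\le\lceil2/\eta\rceil$. For one such $q$, at most $\eta N$ units have $\tau_{q+1}<d_j<\tau_q$. Fix $\tau=\tau_q$ and $\rho=\rho(\tau)$.

Call $j$ a *leader* if $d_j>\rho^4$. Call a leader *exceptional* if it is not $\tau$-distinct. At most $4B^2\tau^2N$ units have $|c_j|>1/\tau$, so there are at most $C\eta N$ exceptional leaders.

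*(Forming groups.)* Each leader starts a group, with sign $+1$. Declare a non-leader dead if its standard deviation is at most $\rho$.

From any other non-leader $j$, repeatedly step to an earlier unit within distance $\rho^4$ up to sign, stopping at a leader. For the first $\lfloor1/(2\rho^3)\rfloor$ steps we stay within $\rho/2$ of $\pm z_j$. The current standard deviation therefore exceeds $\rho^4$, so a further step exists whenever we are at a non-leader. By (5), we can visit only $C/\rho^2$ such units. For small $\rho$, we thus reach a leader within distance $\rho$ of $\pm z_j$. Put $j$ in its group, with the corresponding sign. This proves (1).

*(Bounding $\Delta$.)* Regard each input as the leader of its own group. Let $y_D$ be the activation of the leader of $D$, and put $y^*=\sum_Dy_De_D$. By construction, and since $\delta\le\rho$,
$$\operatorname{Var}(y-y^*)\le C\rho^2N,\qquad\operatorname{Var}(\Delta y)\le C\rho^2N.$$

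Let $\Pi$ project orthogonally away from the vectors $\Delta e_D$ for which $D$ has an exceptional leader. Let $R$ have column $\Pi\Delta e_D$ at the leader of each group $D$, and zero columns elsewhere. Then $R$ is supported on inputs and $\tau$-distinct units. By (5), their groups have size at most $C/\tau^2$, so $\|R\|\le C/\tau$. Also $Ry=\Pi\Delta y^*$ has variance at most $C\rho^2N$.

If $\rho(\tau)$ is small enough, Proposition 5.4 gives $\|R\|_F^2\le\eta N$. The vectors $e_D/\sqrt{|D|}$ are orthonormal, so
$$\sum_D\frac{|\Delta e_D|^2}{|D|}\le\|R\|_F^2+\|\Delta\|^2\operatorname{rank}(I-\Pi)\le C\eta N.\qquad∎$$

**Proof of Theorem 4.1.**

*(A gap in group sizes.)* Choose a small $\theta>0$ and a large integer $m_1$. Put $m_{r+1}=2^{m_r}$, $J=\lceil2/\theta\rceil$ and $\eta=2^{-m_J}$. Apply Lemma 6.1, taking also $\delta^2\le\eta$.

For some $m\in\{m_1,\dots,m_J\}$, at most $\theta N$ units lie in groups with size in $(m,2^m]$. Call these groups *medium*, and call the others *small* or *large* according to size. Let $W^0$ be $W$ with the rows of medium groups set to zero. Then
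$$\|W^0\|\le2B,\qquad\|W-W^0\|_F^2\le C\theta N.\tag{6}$$

*(Target weights.)* Let $E$ have columns $e_D$, for the small input and hidden groups $D$. Thus $\|E\|\le\sqrt m$ and $\|\Delta E\|_F^2\le Cm\eta N$.

Define a matrix $T$ as follows. If $j$ is in a small group, all of whose members receive an edge from $D$, put $T_{jD}=(\bar WE)_{jD}$. Otherwise put $T_{jD}=0$. We compare $T$ with $W^0E$.

- On medium rows they agree. On dead rows their difference is $\pm\Delta E$.
- The large rows of $\bar W$ have rank at most $2N/2^m$. So the large rows of $WE=\bar WE+\Delta E$ have total squared norm at most $Cm(2^{-m}+\eta)N$.
- On a small row, the difference is $\pm(\Delta E)_{jD}$, unless some member $k$ of the group receives no edge from $D$. In that case $(WE)_{kD}=0$, and so
$$|(WE)_{jD}|\le|(\Delta E)_{jD}|+|(\Delta E)_{kD}|.\tag{7}$$
 Each pair $(k,D)$ is needed for at most $m$ rows.

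Altogether, $\|T-W^0E\|_F^2\le Cm^22^{-m}N$.

Which entries of $\bar WE$ are retained in a small row depends only on which layers of the two networks its group meets. There are at most $C$ possibilities, so $\|T\|\le C\sqrt m$.

*(Rounding.)* For each layer of each network, and each small group $D$ with an edge into that layer, choose one member of $D$ connected to the layer. Starting from $W^0$, change only the weights from these chosen members, so that the new matrix $U$ satisfies $UE=T$. Where there is no such edge, the entries of $T$ and $W^0E$ are both already zero.

In each layer, $U-W^0$ consists of the nonzero columns of $T-W^0E$, relocated and possibly negated. Hence
$$\|U\|\le C\sqrt m,\qquad\|U-W^0\|_F^2\le Cm^22^{-m}N.\tag{8}$$
Within each small group, replace the signed biases $s_jc_j$ by their mean. The total squared change is at most $C\eta N$. No edge has been added, so we obtain parameters $u,u'$ of the original architectures.

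*(Exactness.)* We claim that in the new network, hidden units outside small groups are constant, and $s_jz_j$ is the same function throughout each small group.

Suppose this holds for the nodes below layer $\ell$. Those members $i$ of a small group $D$ then share a common function $Y_D=(e_D)_i(y_i-\mathbb Ey_i)$. Every non-input node $j$ in a layer at most $\ell$ has pre-activation equal to its new bias plus $\sum_DT_{jD}Y_D$. The row $T_j$ vanishes outside small groups, and $s_jT_j$ is constant within each small group. This proves the claim by induction. Applied to the output pairs, it gives $f_u=f_{u'}$.

*(Distances.)* Apply Lemma 3.1 separately to the two steps (6) and (8). The parameter distances and $\|f_u-f_w\|_N$ are all at most $C\sqrt\theta+m^C2^{-m/2}$.

In setting (G), we return to GELU weights by (1). On matrices of spectral norm at most $K$, this map is Lipschitz in Frobenius norm, with a constant polynomial in $K$. Treating the two steps separately gives the same bound again. It is at most $\varepsilon$ once $\theta$ is small and $m_1$ is large. ∎

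**Proof of Corollary 4.3.** The transformation (1) changes column norms by a bounded factor, so we may use the odd or even activation. Apply Lemma 6.1 with $\sqrt\eta<\min(\omega,\varepsilon)$. No hidden unit of $w$ is dead, and no two share a group.

Call a hidden unit of $w$ *unmatched* if its group is a singleton, and let $n_\ell$ count the unmatched units in layer $\ell$. Nodes of $w'$ receive no edges from these units. By the argument for (7) and Lemma 6.1(2), the weights from unmatched units to matched units and outputs have total square at most $C\eta N$. Therefore
$$\omega^2n_\ell\le C\eta N+C\sum_{\ell'>\ell}n_{\ell'}.$$
Descending through the layers gives $\sum_\ell n_\ell\le\varepsilon N$ when $\eta$ is small. ∎

## 7 Discussion

In our settings, accurate compression has only one source at any width: the network is close to one in which units can be removed exactly. Three questions remain.

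**How accurate must the compression be?** Proposition 5.3 uses compactness, and gives no value for $\delta$. Remark 4.5 shows that the worst-case dependence on $\varepsilon$ is at least stretched exponential. We do not know the correct rate.

**What happens with few outputs?** A bounded number of outputs is negligible in $\|\cdot\|_N$ for large $N$. Our theorem thus constrains compression that preserves a wide representation. It says little about compression that preserves only a few class scores.

**Does the theorem hold for deep hyperbolic tangent networks?** Our proof cannot extend directly, because the analogue of Theorem 5.1 fails with two layers. Möbius inversion of the partial fraction expansion of $\tanh$ gives
$$\varrho(t):=\frac{2t}{t^2+\pi^2/4}=\sum_{m\text{ odd}}\frac{\mu(m)}m\tanh(t/m).$$
The odd rational function $\varrho\circ\varrho$ vanishes at infinity and has four simple imaginary poles. So it equals $\alpha_1\varrho(\lambda_1t)+\alpha_2\varrho(\lambda_2t)$ for some real constants. This is a relation between two layers with square-summable weights. It requires infinitely many nearly constant units, so it does not disprove the analogue of Theorem 4.1. We leave that case open.

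# Appendices

Appendix A proves Lemma 5.2. Appendix B proves Theorem 5.1.

## A Dimension-free Gaussian estimates

We use Gaussian integration by parts and two further standard facts (Bogachev, 1998).

- *Isoperimetry.* The $R$-neighbourhood of a set of probability $p$ has probability at least $\Phi(\Phi^{-1}(p)+R)$.
- *Hypercontractivity.* A polynomial $P$ of degree at most $d$ satisfies $\mathbb EP^4\le9^d(\mathbb EP^2)^2$.

Tensors carry the Euclidean norm of their entries.

**Proof of part (1).** In settings (G) and (E), $\sigma'$ is bounded on every horizontal strip. So a norm bound on the increments of $z$ in the first $\ell$ layers gives one on the increments of $y$ there. This in turn bounds the increments of $z$ in layer $\ell+1$. In setting (T), hidden pre-activations have imaginary part less than $1$ in magnitude, and the same argument applies. ∎

**Derivative bounds.** For each $k\ge1$,
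$$|\nabla^k(a\cdot y)|,\ |\nabla^k(a\cdot z)|\le C_k|a|.\tag{9}$$
We prove this by induction on layers. By the chain rule, the contribution of one hidden layer to $\nabla^k(a\cdot y)$ is a sum of boundedly many permuted tensors
$$\sum_ia_i\sigma^{(p)}(z_i)\,\nabla^{k_1}z_i\otimes\dots\otimes\nabla^{k_p}z_i.$$
As a function of $a$, each is a composition of three bounded maps. The first is diagonal. The second is the isometry $e_i\mapsto e_i^{\otimes p}$. The third is the tensor product of the maps $e_i\mapsto\nabla^{k_r}z_i$, which are bounded by induction. Multiplying by $W$ gives the bound for $z$ in the next layer.

**Lemma A.1.** *For a sequence of networks, let $g_n$ be a constant plus $a_n\cdot y$, with $|a_n|$ bounded. Suppose that $g_n$ or $\nabla g_n$ tends to zero uniformly on sets $S_n$ with $\mathbb P(S_n)\ge p>0$. Then:*

1. *there are $S_n'\subseteq S_n$, with $\mathbb P(S_n\setminus S_n')\to0$, on which $g_n(x+tv)-g_n(x)\to0$ uniformly as in Lemma 5.2(2);*
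2. *$\operatorname{sd}g_n\to0$.*

*Proof.* Let $T=\nabla^kg_n$ with $k\ge0$, and put $\Psi(T)=\eta T/\sqrt{\eta^2+|T|^2}$. Then $|\Psi|\le\eta$. The derivative of $\Psi$ is positive semidefinite, and is at least $2^{-3/2}I$ where $|T|\le\eta$.

Let $\mathcal N=\sum_i(x_i\partial_i-\partial_i^2)$. We have $\mathbb E|\mathcal NT|^2=\mathbb E|\nabla T|^2+\mathbb E|\nabla^2T|^2$. Integration by parts and (9) give
$$2^{-3/2}\,\mathbb E\big[|\nabla T|^2\mathbf 1_{|T|\le\eta}\big]\le\mathbb E\langle\Psi(T),\mathcal NT\rangle\le C_k\eta.$$
By induction on $k$, every derivative of $g_n$ of positive order tends to zero in measure on $S_n$. A diagonal choice gives sets $S_n'$ on which each tends to zero uniformly. Lemma 5.2(1) and Vitali's theorem now give (1).

The Hessians are bounded, so (1) implies that $\nabla g_n\to0$ uniformly on each fixed $R$-neighbourhood of $S_n'$. By isoperimetry and (9), $\mathbb E|\nabla g_n|^2\to0$. The Poincaré inequality gives (2). ∎

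**Proof of part (2).** Apply Lemma A.1 to $g_n-\mathbb Eg_n$, on the set where its magnitude is at most $(\operatorname{sd}g_n)^{1/2}$. ∎

**Proof of part (3).** Under the hypotheses, both $\mathbb P(|\nabla z_j|<\kappa)$ and $\mathbb P(|z_k\pm z_j|<\kappa)$ tend to zero with $\kappa$, uniformly over networks and $k\in K$. Otherwise Lemma A.1 would give $\operatorname{sd}z_j\to0$ or $\operatorname{sd}(z_k\pm z_j)\to0$ along a sequence. In the latter case the mean would also tend to zero, by Chebyshev's inequality. Either outcome contradicts the hypotheses.

Choose $\kappa_1$ with $\mathbb P(|\nabla z_j|<\kappa_1)\le1/8$. Put $q_k=\nabla z_k\cdot\nabla z_j$. We claim that, pointwise,
$$\sum_kq_k^2\le C,\qquad\sum_k|\nabla q_k|^2\le C.$$
The first bound holds because the Jacobian $J$ of $z$ has norm at most $C$. For the second, write $\nabla q_k=\nabla^2z_j\nabla z_k+\nabla^2z_k\nabla z_j$. The first terms have total square at most $\|J\|^2|\nabla^2z_j|^2\le C$. Differentiating (4) twice gives
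$$\nabla^2z_k=\sum_{i\text{ hidden}}M_{ki}\sigma''(z_i)\nabla z_i\nabla z_i^{\mathsf T}.$$
So the second terms are the rows of $M\operatorname{diag}(\sigma''(z_i)q_i)J$, with the diagonal supported on hidden units. This matrix has Frobenius norm at most $C$, which proves the claim.

Call $k$ *light* if $\mathbb Eq_k^2\le\theta$. Let $P_k$ be the Hermite truncation of $q_k$ to degree $d$. The gradient bound gives $\sum_k\mathbb E(q_k-P_k)^2\le C/d$. By hypercontractivity,
$$\mathbb E\max_{k\text{ light}}q_k^2\le C/d+2\Big(\sum_{k\text{ light}}\mathbb EP_k^4\Big)^{1/2}\le C/d+C\,3^d\sqrt\theta.$$
Choose $d$ and then $\theta$ so that, with probability at least $7/8$, every light $k$ has $|q_k|\le\kappa_1^2/2$.

At most $C/\theta$ units are not light. Choose $\kappa\le\kappa_1$ so that, with probability at least $3/4$, all such units in $K$ have $|z_k\pm z_j|\ge\kappa$ for both signs. The three events hold together with probability at least $1/2$. ∎

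## B Independence in towers

### B.1 One hyperbolic tangent layer

Here $Z_i=c_i+\lambda_it$ with $\sum\lambda_i^2<\infty$, so the readout extends meromorphically to $\mathbb C$. Choose a used class with maximal $|\lambda_i|$, and consider the point where $Z_i=\mathrm i\pi/2$. Another unit in a used class has a pole there only if $|\lambda_k|=|\lambda_i|$ and $c_k/\lambda_k=c_i/\lambda_i$. This puts it in the same class. So the readout has a pole, and Theorem 5.1 holds in setting (T).

From now on, $\sigma(z)$ is $\Phi_0(z)$ or $z\Phi_0(z)$. Constants may depend on the functions under consideration.

### B.2 Finitely many units

Let $\exp_\ell$ be the $\ell$-fold exponential, with $\exp_0$ the identity. Let $\mathcal E_\ell$ be the ring of entire functions that are real on $\mathbb R$ and bounded by $\exp_\ell(|t|^C)$, for some $C$ and all large $|t|$. Put $\mathcal E_{-1}=\mathbb R$. These rings are closed under differentiation. Write $\mathcal K_\ell$ for their fraction fields.

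We need three consequences of classical function theory (see Hayman, 1964). All functions in them are real on $\mathbb R$.

- **(F1)** An entire function algebraic over $\mathcal K_\ell$ lies in $\mathcal E_\ell$. For an entire quotient, this follows from the Nevanlinna estimates $T(r,g/h)\le T(r,g)+T(r,h)+O(1)$ and $\log M(r)\le3T(2r)$. In general, multiply the function by the leading coefficient of its equation and bound the roots.
- **(F2)** If $h$ is entire and $e^h\in\mathcal E_\ell$, where $\ell\ge0$, then $h\in\mathcal E_{\ell-1}$. This follows from the Borel–Carathéodory inequality.
- **(F3)** Let $Y\in\mathcal E_\ell\setminus\mathcal E_{\ell-1}$. For either sign, there are points at which $Y$ is real and tends to $\pm\infty$, while $h=o(Y)$ for every $h\in\mathcal E_{\ell-1}$ and $\log^+|g|=o(Y)$ for every $g\in\mathcal E_\ell$.

Fact (F3) is immediate for $\ell=0$. For $\ell\ge1$ it follows from Bohr's theorem. That theorem states that the image of $|t|\le2r$ under $Y-Y(0)$ contains a circle about $0$ of radius at least an absolute constant times $\max_{|t|\le r}|Y-Y(0)|$.

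**Lemma B.1.** *Let $\ell\ge0$, and let $Z_1,\dots,Z_p\in\mathcal E_\ell\setminus\mathcal E_{\ell-1}$ have distinct squares. Let $V=\sum\alpha_k\sigma(Z_k)$, with real coefficients not all zero. Then there is a linear differential operator $\mathcal L$ with coefficients in $\mathcal E_\ell$ such that $\mathcal LV=b\,\varphi(Z_k)$, for some $k$ and some nonzero $b\in\mathcal E_\ell$.*

*Proof.* Write $\mathcal K=\mathcal K_\ell$, $\varphi_k=\varphi(Z_k)$, $\Phi_k=\Phi_0(Z_k)$ and $\mathcal G=\sum_k\mathcal K\varphi_k$. Call two functions *similar* if their ratio is in $\mathcal K$. By (F1) and (F2), no $\varphi_k$ is similar to $1$.

Suppose $u_1,\dots,u_r$ are nonzero, pairwise dissimilar elements of the spaces $\mathcal K$ and $\mathcal K\varphi_k$. The operator $\partial_t-u_r'/u_r$ has coefficients in $\mathcal K$. It kills $u_r$ and multiplies each other $u_i$ by a nonzero element of $\mathcal K$. Repeating this gives:

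$(*)$ Some differential operator over $\mathcal K$ maps $\sum u_i$ to $u_1$. In particular, $\sum u_i\ne0$.

*Claim: the $\Phi_k$ are linearly independent over $\mathcal K$ modulo $\mathcal K+\mathcal G$.*

Suppose not, and take a shortest relation, normalised so that one coefficient is $1$. Its derivative is a shorter relation. Hence all its coefficients are real constants $\gamma_k$. Differentiate, separate the similarity classes using $(*)$, and integrate. After relabelling, we obtain
$$\sum_{k\in J}\gamma_k\Phi_k=r\varphi_1+\gamma_0.\tag{10}$$
Here $1\in J$, $\gamma_1\ne0$, $\gamma_0\in\mathbb R$, $r\in\mathcal K$, and the $\varphi_k$ with $k\in J$ are similar. The function $r$ is entire, so it lies in $\mathcal E_\ell$. The functions $h_k=Z_k^2-Z_1^2$, for $k\in J$, are distinct and lie in $\mathcal E_{\ell-1}$.

By (F1), $X=Z_1^2$ is transcendental over $\mathcal K_{\ell-1}$. The square roots of the distinct linear polynomials $X+h_k$ are linearly independent over $\mathcal K_{\ell-1}(X)$, together with $1$. Hence $Y=\sum_{k\in J}\gamma_kZ_k$ is not in $\mathcal E_{\ell-1}$.

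Take points as in (F3). There $h_k=o(Y)$, so $|Z_1|\ge|Y|/C$. Along a subsequence, $Z_k=s_kZ_1+o(1)$ with fixed signs $s_k$. Thus $Y=\gamma Z_1+o(1)$, where $\gamma=\sum_{k\in J}\gamma_ks_k$ must be nonzero. So each $Z_k$ tends to infinity with imaginary part tending to zero.

The left side of (10) therefore tends to $\frac12|\gamma|\operatorname{sign}Y$, while $r\varphi_1\to0$. Both signs of $Y$ occur, so $\gamma_0$ is both positive and negative. This contradiction proves the claim.

Now write $V=\sum r_k\Phi_k$, where $r_k$ is $\alpha_k$ or $\alpha_kZ_k$. Let $\mathcal L_0$ be the Wronskian operator whose solution space is spanned by the $r_k$. Then $\mathcal L_0V\in\mathcal G$. It is nonzero, because $V\notin\mathcal K$ by the claim. Apply $(*)$ and clear denominators. ∎

### B.3 Infinitely many units

The function $\sigma''$ is $\varphi$ times a polynomial of degree at most two. Taylor's theorem gives, uniformly in the real numbers $c_i$,
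$$|\nu_i|\le C|\zeta_i|^2(1+|\zeta_i|^2)\,e^{(\operatorname{Im}\zeta_i)^2/2}.\tag{11}$$

The *depth* of a readout is the greatest depth of a class that it uses, or $0$ if it uses none. The depth of a unit $k$ is one more than that of $\zeta_k$, viewed as a readout of the tower without its last layer. The induction below shows that all units in a class have the same depth.

**Proposition B.2.** *Let $V$ be a readout of depth $\ell$ that uses some class or has $\lambda\ne0$. Then, for some $C$:*

1. *$\|V(t)\|\le\exp_\ell(|t|^C)$ for large $|t|$.*
2. *There are $R_n\to\infty$, complex numbers $t_n,r_n$, and positive numbers $A_n$, with*
$$|t_n|,|r_n|\le R_n,\qquad1/|r_n|\le\exp_\ell(R_n^C),\qquad A_n\ge\exp_\ell(R_n^{1/C}),$$
 *such that $V(t_n+r_n\xi)/A_n\to g(\xi)v$ in norm, locally uniformly in $\xi\in\mathbb C$. Here $v\ne0$, and $g(\xi)$ is $\xi$ or $e^\xi$.*

Part (2) implies Theorem 5.1.

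*Proof.* We induct on the number of layers. If $Z_k=\pm Z_{k'}$, then $\zeta_k\mp\zeta_{k'}$ is a vanishing readout of the shorter tower. By induction it uses no class, so $k$ and $k'$ have the same depth.

If $V$ has depth $0$, then $V=\lambda t$. Take $t_n=0$ and $r_n=A_n=R_n=n$. This includes the case of no layers.

Now let $V$ have depth $\ell+1$. By absolute convergence, we may omit its unused classes. The vector of the remaining $\zeta_k$ is an $\ell^2$-valued readout of the shorter tower, of depth $\ell$. The induction hypothesis and (11) give part (1). In the same way, the term $\lambda t$ and the used classes of depth at most $\ell$ contribute at most $\exp_\ell(|t|^C)$.

*(Finitely many units dominate.)* Let $S$ be the set of units in used classes of depth $\ell+1$. By induction, $Z_k\in\mathcal E_\ell\setminus\mathcal E_{\ell-1}$ for $k\in S$. Apply part (2) to $(\zeta_k)_{k\in S}$, and regard all functions as functions of $\xi$ through $t=t_n+r_n\xi$. Thus $\zeta_k/A_n\to g(\xi)v_k$, with convergence in $\ell^2(S)$. For every fixed $C'$,
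$$\big(\log\exp_\ell(R_n^{C'})\big)^2=o(A_n).\tag{12}$$

Choose $k_0$ maximising $|v_k|$, and choose $\xi_0$ with $g(\xi_0)v_{k_0}=\mathrm i$. The set $S'=\{k:v_k=\pm v_{k_0}\}$ is a finite union of used classes. Outside $S'$, the numbers
$$|\operatorname{Im}(g(\xi_0)v_k)|=|\operatorname{Re}(v_k/v_{k_0})|$$
have supremum less than $1$. By (11) and (12), there are $\kappa>0$ and a closed disc $Q$ about $\xi_0$ on which
$$V=V_0+O\big(e^{(1/2-\kappa)A_n^2}\big),\qquad V_0=\sum_{k\in S'}m_k\sigma(Z_k).\tag{13}$$

*(They do not cancel.)* Put $G_n=V_0/\varphi(Z_{k_0})$, as a function of $\xi$. Its values lie in a fixed finite-dimensional space. We claim that for every fixed disc $D\subseteq Q$,
$$\log\sup_D\|G_n\|=o(A_n^2).\tag{14}$$
The upper bound follows from (11), the bound $|\sigma(z)|\le C(1+|z|)^2(1+|\varphi(z)|)$, and $Z_k^2-Z_{k_0}^2=o(A_n^2)$ for $k\in S'$. Here we shrink $Q$ so that $|\varphi(Z_{k_0})|\ge1$ on it for large $n$.

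For the lower bound, collect the terms of each class. Choose a real linear functional that is nonzero on one collected coefficient, and apply Lemma B.1 to this component of $V_0$. Conjugating $\mathcal L$ by $\varphi(Z_{k_0})$ keeps its coefficients in $\mathcal E_\ell$. The conjugated operator maps a component of $V_0/\varphi(Z_{k_0})$ to
$$b\,\varphi(Z_k)/\varphi(Z_{k_0}),\qquad k\in S',\quad0\ne b\in\mathcal E_\ell.$$
The ratio of densities has modulus $e^{o(A_n^2)}$.

Let $D'$ be the disc concentric with $D$ of half the radius. Apply the three circles theorem to $b$ in the $t$-plane. Take the image of $D'$ as the inner disc. Take a middle disc of radius $O(R_n)$ containing both it and $|t|\le1$, and an outer disc twice as large. By (12), this gives $\sup_{D'}|b|\ge e^{-o(A_n)}$.

Also by (12), the coefficients of the operator and the factors in Cauchy's derivative estimates are at most $e^{o(A_n)}$. This proves the lower bound in (14).

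*(Rescaling.)* Choose $\theta_n\to0$ so slowly that $\log\|G_n\|\le\theta_n^2A_n^2$ on $Q$, while $\log\|G_n\|\ge-\theta_n^2A_n^2$ somewhere within $\theta_n$ of $\xi_0$. Let $\xi_n$ maximise
$$\log\|G_n(\xi)\|-\theta_nA_n^2|\xi-\xi_0|$$
on $Q$. Then $|\xi_n-\xi_0|\le3\theta_n$ and $\log\|G_n(\xi_n)\|=o(A_n^2)$. For bounded $\eta\in\mathbb C$ and large $n$, maximality gives
$$\|G_n(\xi_n+\eta/A_n^2)\|\le e^{\theta_n|\eta|}\|G_n(\xi_n)\|.$$
By the theorems of Montel and Liouville, a subsequence of $G_n(\xi_n+\eta/A_n^2)/\|G_n(\xi_n)\|$ converges locally uniformly to a constant unit vector.

The ratio of the values of $\varphi(Z_{k_0})$ at $\xi_n+\eta/A_n^2$ and at $\xi_n$ tends to $e^{\mu\eta}$, where $\mu=-\mathrm i\,g'(\xi_0)v_{k_0}\ne0$. Put
$$t_n'=t_n+r_n\xi_n,\qquad r_n'=\frac{r_n}{\mu A_n^2},\qquad A_n'=\|V_0(t_n')\|=e^{(1/2+o(1))A_n^2}.$$
The error in (13) is $o(A_n')$. Pass to a subsequence on which the phase of $\varphi(Z_{k_0}(t_n'))$ converges. Then $V(t_n'+r_n'\eta)/A_n'\to e^\eta v'$ with $v'\ne0$.

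Finally, part (1) for $(\zeta_k)_{k\in S}$ gives $A_n\le\exp_\ell(R_n^{C})$. So the required bounds hold at depth $\ell+1$, with $R_n'$ a constant multiple of $R_n$. ∎
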